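# Stable Bilateral Trading of Energy Packets under DC Power Flow with a Tight Logarithmic Line Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a peer-to-peer (P2P) energy market with indivisible contracts and product differentiation keeps its equilibrium properties under line limits. We use the lossless DC power flow model and measure the distance from equilibrium by a margin on the line flows. For contracts of unequal size, the required margin can grow linearly with the number of prosumers, even on one line. For equal packets and integer line limits, we prove that a margin of $O(\log(1+\min\{k,r\}))$ packets suffices on every grid and for all valuations. Here $r$ is the number of independent loops, and $k$ is the number of congested lines at a vertex optimum of the divisible market. The contracts are exactly stable, the network charges are revenue adequate, and the welfare is at least that of the divisible market. The logarithmic order is optimal in the worst case, although our constants are large. The proof rests on a volume inequality that compares a meshed grid with its spanning trees.

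## I. Introduction

Prosumers in a P2P market choose their trading partners, but they cannot choose the route of the energy. In a meshed grid, each contract spreads over many lines according to Kirchhoff's laws. A usable market must therefore produce contracts that the participants accept and the grid can carry.

Raja and Grammatico [1] model bilateral trading as an assignment game [2]. In their single-contract market, each prosumer has at most one partner. In their multi-contract market, energy is divided into equal packets, which are matched individually. Both designs allow preferences over sellers, and both have stable, efficient outcomes. The authors omit the grid and remark that including it would leave the market properties unchanged. We determine how far this is true.

For divisible energy, convex duality provides suitable network charges [3], [4]. Convex P2P models with network constraints or charges are studied in [5]–[7]. Their solutions, however, need not consist of whole contracts.

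*Indivisible trades*: Laminar constraints often permit exact rounding by network flow methods [8], and radial grids are of this kind. In other markets, one can restore equilibrium by perturbing the capacities [9], [10]. With $k$ congested lines, an argument of Shapley–Folkman type [9] gives a perturbation of $O(k)$ packets. Discrepancy theory [11] does better when trades can be rounded independently. Since the flow matrix of unit trades has minors of absolute value at most one, the determinant bound of Jiang and Reis [12] gives $O(\sqrt{\log k\,\log|\mathcal E|})$ on a grid with line set $\mathcal E$. That bound depends on the size of the grid and does not respect matching constraints. Table I compares these approaches.

**Table I. Line margin on a meshed grid, in packets**

| Approach | Indivisible trades | Matching constraints | Margin |
|---|---|---|---|
| Assignment market [1] | ✓ | ✓ | grid omitted |
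| Convex pricing [3], [4] | × | × | $0$ |
| Rounding in the manner of [9] | ✓ | ✓ | $O(k)$ |
| Consequence of [12] | ✓ | × | $O(\sqrt{\log k\log\lvert\mathcal E\rvert})$ |
| This paper | ✓ | ✓ | $\Theta(\log(1+\min\{k,r\}))$, worst case |

*Contribution*: Under the lossless DC model, we prove the following.

- The single-contract market can require a margin linear in the number of prosumers (Proposition 1).
- The multi-contract market with integer line limits always has an equilibrium with logarithmic margin (Theorem 1), and this order cannot be improved (Theorem 2).
- Network flows can be rounded, without lowering a given linear objective, so that all line flows change by an amount logarithmic in the dimension of the face being rounded (Theorem 3). The bound is independent of the grid. It also applies to pools with non-convex bids (Corollary 2).

Our rounding follows the volumetric approach to partial colouring [13], [14], including Rothvoss's union bound over active constraints [15]. Partial colouring under combinatorial constraints appears in [16]. The new step is to observe that changing one reactance moves the line-flow functionals in parallel. The convexity theorem of Rogers and Shephard [17] then reduces the volume estimate to trees. Our lower bound uses the permutations of Newman, Neiman and Nikolov [18].

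*Notation and definitions*: For a flow $y$ on a directed multigraph, $\partial y$ is the vector of net outflows. A circulation satisfies $\partial y=0$. The cycle rank of a graph is the dimension of its space of circulations. A vector is balanced if its entries sum to zero. We write $\mathbf 1_S$ for the indicator of a set or element $S$.

## II. Background on Assignment Games and Power Flows

### A. Assignment games

Let $\mathcal I_B$ and $\mathcal I_S$ be finite sets of buyers and sellers, and let $\mathcal P\subseteq\mathcal I_B\times\mathcal I_S$ be the admissible pairs. The matching polytope is

$$\mathcal M=\Big\{\mu\in\mathbb R^{\mathcal P}_{\ge0}\ \Big|\ \sum_j\mu_{ij}\le1\ \ \forall i,\quad \sum_i\mu_{ij}\le1\ \ \forall j\Big\}.$$

Its vertices are the matchings.

**Definition 1 (Stability).** A matching $\mu$ and a payoff vector $x\ge0$ are stable for values $w$ if $x_i+x_j\ge w_{ij}$ on $\mathcal P$, equality holds for matched pairs, and unmatched agents receive zero. □

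Equivalently, $\mu$ has maximum weight and $x$ belongs to the core of the assignment game [2].

### B. Power flows

The grid is a connected multigraph with buses $\mathcal N$, oriented lines $\mathcal E$ and reactances $\rho_e>0$. Its cycle rank is $r=|\mathcal E|-|\mathcal N|+1$.

**Definition 2 (DC flow).** For a balanced injection $b\in\mathbb R^{\mathcal N}$, the flow $Hb$ is the unique $f\in\mathbb R^{\mathcal E}$ such that $\partial f=b$ and $\sum_e\rho_ef_ez_e=0$ for every circulation $z$. □

For a spanning tree $T$, let $H_Tb$ be the unique flow supported on $T$ with net outflow $b$. Kirchhoff's formula [19, Ch. II] states that

$$H=\frac{\sum_Tw(T)H_T}{\sum_Tw(T)},\qquad w(T)=\prod_{e\in T}\rho_e^{-1}.\tag{1}$$

In particular,

$$\|H(\mathbf 1_n-\mathbf 1_{n'})\|_\infty\le1\quad\text{for all buses }n,n'.\tag{2}$$

## III. P2P Market on a Constrained Grid

### A. Modelling

Agent $i$ is located at bus $n(i)$. Contract $(i,j)\in\mathcal P$ has size $q_{ij}$ and an arbitrary value $v_{ij}$. As in [1], we take the bids as given. The flows caused by one contract and by $\mu\in\mathcal M$ are

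$$f^{ij}=q_{ij}H(\mathbf 1_{n(j)}-\mathbf 1_{n(i)}),\qquad f(\mu)=\sum_{(i,j)\in\mathcal P}\mu_{ij}f^{ij}.$$

Line $e$ has limit $u_e\in[0,\infty]$. The operator posts line prices $\gamma\in\mathbb R^{\mathcal E}$ and charges $\gamma^\top f^{ij}$ for contract $(i,j)$. Per unit of energy, this charge is a difference of two nodal prices.

**Definition 3 (Equilibrium with a margin).** A matching $\mu$, payoffs $x$ and line prices $\gamma$ form an equilibrium with margin $\Delta\ge0$ if:

1. $(\mu,x)$ is stable for the net values $v_{ij}-\gamma^\top f^{ij}$;
2. $|f_e(\mu)|\le u_e+\Delta$ for every line $e$;
3. $\operatorname{sign}(\gamma_e)f_e(\mu)\ge u_e-\Delta$ whenever $\gamma_e\ne0$. □

Margin zero gives a competitive equilibrium. Condition 3 allows a price only on a nearly congested line. Thus $\gamma_e=0$ if $u_e=\infty$, and we then read $u_e|\gamma_e|$ as zero. Stability, and hence cost recovery, is exact for every margin.

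### B. Single-contract market

Here $q_{ij}$ is the smaller of the buyer's demand and the seller's supply.

**Proposition 1.** For every even $m\ge2$, there is a single-contract market with one line, $4m$ prosumers and quantities in $\{1,2\}$ in which every equilibrium has margin at least $m/2$. □

*Proof.* Place all sellers at one bus and all buyers at the other. Orient the line towards the buyers and set $u=5m/2$. For $t\in\mathbb Z_m$, take a buyer $B_t$ and a seller $S_t$ of quantity 2, and a buyer $b_t$ and a seller $s_t$ of quantity 1. The admissible pairs form the cycle $\cdots B_t,S_t,b_t,s_t,B_{t+1}\cdots$. The large contracts $(B_t,S_t)$ have value 4, and all others have value 3.

A matching with $a$ contracts, of which $l$ are large, has flow $a+l$ and net value $a(3-\gamma)+l(1-\gamma)$. The two perfect matchings have $l=m$ and $l=0$. For $\gamma<1$, only the first is optimal. For $\gamma=1$, exactly these two are optimal. For $\gamma>1$, every optimal matching has $l=0$.

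A stable outcome therefore either has flow $3m$, or has a positive line price and flow at most $2m$. Conditions 2 and 3, respectively, give $\Delta\ge m/2$. ∎

### C. Multi-contract market

A prosumer is now represented by one agent for each packet that it offers or demands.

**Assumption 1 (Equal packets).** All contracts have size $q_{ij}=1$, and every finite line limit is an integer. □

The divisible market is the linear program

$$W(u)=\max\{v^\top\mu\mid\mu\in\mathcal M,\ |f_e(\mu)|\le u_e\ \ \forall e\in\mathcal E\}.\tag{3}$$

Fix an optimal vertex $\mu^*$ of its feasible set, and let $k$ be the number of lines at their limits under $\mu^*$.

## IV. Clearing Mechanism

### A. Equilibrium with a logarithmic margin

The operator solves (3), posts the dual line prices, and rounds $\mu^*$ within the smallest face of $\mathcal M$ that contains it. The participants can then negotiate any core payoff of the game with net values. Our main result shows that the rounding can keep every line flow close to its divisible value.

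**Theorem 1 (Existence).** There is an absolute constant $C$ such that every market satisfying Assumption 1 has an equilibrium $(\mu,x,\gamma)$ with margin

$$\Delta=C\ln(1+\min\{k,r\}).$$

Moreover, its welfare and network revenue satisfy

$$v^\top\mu\ge W(u),\qquad\gamma^\top f(\mu)\ge\sum_eu_e|\gamma_e|\ge0.\tag{4}$$

In particular, on a radial grid there is an exact competitive equilibrium. □

**Theorem 2 (Optimality of the order).** For every integer $s\ge1$, there is a market satisfying Assumption 1, with $r=3^{s+1}$ and $k\le r$, in which every equilibrium has margin at least $s/24-2$. □

Both proofs are in the Appendix. The operator can avoid overloads by reserving the margin in advance.

**Corollary 1 (No overload).** Let Assumption 1 hold, set $\Delta=\lceil C\ln(1+r)\rceil$, and suppose that $u_{\min}:=\min_eu_e>\Delta$. Then there is an equilibrium with margin $2\Delta$ that respects every line limit, has nonnegative network revenue, and has welfare at least $(1-\Delta/u_{\min})W(u)$. □

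*Proof.* Apply Theorem 1 with limits $u_e-\Delta$. The point $(1-\Delta/u_{\min})\mu^*$ is feasible for those limits. ∎

### B. Rounding on the grid

**Definition 4 (Trading network).** A trading network is a finite directed multigraph whose vertices are divided into hubs and inner vertices. Each hub $h$ has a probability vector $\pi_h$ on $\mathcal N$, and each arc $a$ has a compact interval $J_a$. Its feasible set and line flows are

$$Y=\{y\mid y_a\in J_a\ \forall a,\ \ \partial y=0\text{ at inner vertices}\},\qquad F(y)=H\sum_h(\partial y)_h\pi_h.\quad\square$$

A bus $n$ is regarded as the hub with vector $\mathbf 1_n$. An arc is *free* at $y\in Y$ if $y_a$ lies in the interior of $J_a$. Let $V(y)$ be the space of flows supported on free arcs and conserved at inner vertices. Then $d(y):=\dim V(y)$ is the dimension of the smallest face of $Y$ containing $y$.

**Theorem 3 (Rounding).** Suppose that all intervals have length at most $q$. For every $y\in Y$ and every linear objective $c$, there is a vertex $\bar y$ of $Y$ that agrees with $y$ on the arcs not free at $y$ and satisfies

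$$c(\bar y)\ge c(y),\qquad\|F(\bar y)-F(y)\|_\infty\le1000\,q\ln(1+d(y)).\quad\square$$

The theorem also applies to a single-period pool. Let participant $a$ have a finite set $Z_a\subset\mathbb R$ of possible injections and an arbitrary utility $U_a$ on this set. This covers block bids and minimum output levels. The convexified dispatch chooses a lottery on each $Z_a$ to maximize total expected utility, subject to balance and line limits for the mean injections.

**Corollary 2 (Non-convex bids).** Suppose that each $Z_a$ has diameter at most $q$, and that the convexified dispatch has a vertex optimum with $k$ congested lines and dual nodal prices $\lambda$. Then there is a balanced dispatch whose line flows differ from the convexified ones by at most $1000\,q\ln(1+k)$, and in which all participants but at most one maximize $U_a(z)+\lambda_{n(a)}z$ over $Z_a$. The remaining injection lies between two maximizers. □

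*Proof.* At the vertex optimum, at most $k+1$ lotteries are nondegenerate. By duality, every lottery is supported on maximizers. Take one inner vertex and, for each participant $a$, an arc to it from bus $n(a)$. Let $J_a$ be the convex hull of the support of the lottery. The mean injections form a point $y$ with $d(y)\le k$. A vertex of $Y$ has at most one free arc, so Theorem 3 gives the claim. ∎

### C. Technical discussion

The margin in Theorem 1 does not depend on the number of prosumers, their valuations, or the ratios of the reactances, except possibly through $k$. Together with Proposition 1, this gives a reason to use equal packets beyond increasing the traded volume.

Our results settle the order of growth, but they are not a practical reserve rule. The bound $1000\ln(1+k)$ improves on the elementary bound $k$ only when $k$ is about $10^4$ or more. The rounding is centralized, and we do not analyse its running time. Losses, reactive power and strategic bidding are outside the model.

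## V. Conclusion

Under lossless DC flow and integer line limits, a bilateral market in equal packets retains exact stability, revenue adequacy and the divisible welfare with a line margin logarithmic in the number of loops. No smaller order suffices on all grids. Unequal single contracts can require a linear margin. We leave open whether a constant margin suffices for equal packets on planar grids.

## Appendix

We first collect three tools. A function of a linear map is *rank-one convex* if it is convex along every line whose direction has rank one.

**Lemma 1 (Reduction to trees).** If $\Phi$ is rank-one convex, then $\Phi(H)\le\max_T\Phi(H_T)$. □

*Proof.* If $(Hb)_g=0$, changing the reactance of line $g$ leaves $Hb$ unchanged, by Definition 2. Changing one reactance therefore changes $H$ by a map of rank at most one.

For disjoint $A,B\subseteq\mathcal E$, let $H^{A,B}$ be the weighted average (1) restricted to trees that contain $A$ and avoid $B$, provided such trees exist. It is the limit of $H$ as $\varepsilon\to0$ when reactances are multiplied by $\varepsilon$ on $A$ and by $1/\varepsilon$ on $B$. Hence changing one reactance outside $A\cup B$ also changes $H^{A,B}$ by a map of rank at most one.

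Take $g\notin A\cup B$. If some but not all of these trees contain $g$, then

$$H^{A,B}=pH^{A\cup\{g\},B}+(1-p)H^{A,B\cup\{g\}}$$

with $0<p<1$. Halving $\rho_g$ changes $p$ but neither map on the right. Their difference thus has rank at most one, and one of them has $\Phi$-value at least $\Phi(H^{A,B})$. If all or none of the trees contain $g$, add it to $A$ or $B$, respectively, without changing the map. Starting from $A=B=\varnothing$ and processing every line gives a tree $T$ with $\Phi(H_T)\ge\Phi(H)$. ∎

**Lemma 2 (Parallel movement [17]).** For finitely many points $p_i$, scalars $\beta_i$ and a vector $w$, the volume of $\operatorname{conv}\{p_i+t\beta_iw\}$ is convex in $t$. □

*Proof.* Assume $w\neq0$. The projection along $w$ does not depend on $t$. Over each projected point, the chord length is the maximum minus the minimum of a fixed family of affine functions of $t$. It is therefore convex, and so is its integral. ∎

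Delete the bridges of a multigraph. A *thread* is a maximal path, possibly closed, whose interior vertices have degree two in the remaining graph. A component that is a cycle counts as one thread. Circulations vanish on bridges and are constant along consistently oriented threads.

**Lemma 3 (Threads).** A multigraph of cycle rank $d$ has at most $3d$ threads. After its bridges are deleted, every degree is at most $2d$. □

*Proof.* In a nontrivial bridgeless component other than a cycle, suppress the vertices of degree two. If $m$ edges and $n$ vertices remain, then $n\le2m/3$, so the cycle rank $m-n+1$ exceeds $m/3$. Summing over components gives the first claim.

For the second, fix a vertex $o$. Each loop at $o$ contributes two to its degree and one to the cycle rank. Each adjacent component of the graph without $o$ is attached by $l\ge2$ edges and contributes at least $l-1\ge l/2$ to the cycle rank. ∎

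These tools yield the main rounding step.

**Lemma 4 (Partial rounding).** Let all intervals have length at most one, let $c$ be linear, and let $d=d(y)\ge12$. Then there is $z\in V(y)$ such that

$$y+z\in Y,\qquad c(z)=0,\qquad\|F(z)\|_\infty\le64,\qquad d(y+z)\le15d/16.\quad\square$$

*Proof.* The space $V=V(y)$ is the circulation space of the free arcs after all hubs are merged into one vertex. For a free arc $a$, let $\delta_a\in(0,1/2]$ be the distance from $y_a$ to the nearer end of $J_a$. From each thread, choose an arc with the smallest $\delta_a$. The chosen arcs form a set $R$ with $|R|\le3d$.

The functionals $\ell_a(z)=z_a/\delta_a$, $a\in R$, span $V^*$. If $|\ell_a(z)|\le1$ for all $a\in R$, then $y\pm z\in Y$. By the *rank* of a subset of $R$, we mean the rank of its functionals in $V^*$.

We may assume that $c\ne0$ on $V$, since otherwise it can be replaced by any nonzero functional. Put $V_0=V\cap\ker c$. Compute determinants in a basis of the lattice of integer flows in $V$. Normalize volume on the $(d-1)$-dimensional space $V_0^*=V^*/\mathbb Rc$ so that

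$$\operatorname{vol}\operatorname{conv}\{\pm\psi_1,\dots,\pm\psi_{d-1}\}=|\det(\psi_1,\dots,\psi_{d-1},c)|.$$

Let $D>0$ be the largest such determinant with all $\psi_i$ chosen among the $\ell_a$. For $I\subseteq R$, define

$$K_I=\operatorname{conv}\big(\{\pm\ell_a\}_{a\in I}\cup\{\pm F_e/64\}_{e\in\mathcal E}\big)\subset V_0^*.$$

Then $\operatorname{vol}K_R\ge D$. We claim that

$$\operatorname{rank}I\le d/8\quad\Longrightarrow\quad\operatorname{vol}K_I\le(7\mathrm e)^d\,d\,128^{1-7d/8}D.\tag{5}$$

*Step 1: reduction to a tree.* A rank-one change of $H$ moves all the $F_e$ parallel to one functional and fixes the $\ell_a$. By Lemmas 1 and 2, it suffices to prove (5) with $H$ replaced by an arbitrary $H_T$.

Changing $\pi_h$ by a multiple of a balanced vector moves all the $F_e$ parallel to the functional $z\mapsto(\partial z)_h$. The volume is therefore convex in each $\pi_h$ separately, and we may assume that every hub is a bus. Neither reduction changes $V$, $c$, the $\ell_a$ or $D$.

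By Lemma 3, applied to the merged vertex, the injections of flows in $V$ are supported on a fixed set of at most $2d$ buses. The edges of a tree split this set in at most $4d$ nontrivial ways. Thus there are at most $4d$ nonzero functionals $F_e$, up to sign.

*Step 2: determinants on a tree.* The map $z\mapsto(z,-F(z))$ identifies $V$ with the circulation space of the graph formed by the free arcs and $T$. It also identifies the two integer lattices. Any $d$ independent coordinates of a circulation correspond to the complement of a spanning forest, so they map the integer circulations bijectively onto $\mathbb Z^d$. Consequently, any $d$ functionals among the $z_a$ and $F_e$ have determinant $0$ or $\pm1$.

Let $A\subseteq R$ be independent with $|A|=d-1-j$, and extend it to a basis $B\subseteq R$ of $V^*$. Write $c=\sum_{a\in B}c_az_a$ and $\Lambda=\prod_{a\in A}\delta_a^{-1}$. For each of the $j+1$ arcs $a\in B\setminus A$,

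$$D\ge|\det(\ell_{B\setminus\{a\}},c)|\ge2^j\Lambda|c_a|.$$

Expanding in the last argument gives, for any lines $e_1,\dots,e_j$,

$$\Big|\det\Big(\ell_A,\frac{F_{e_1}}{64},\dots,\frac{F_{e_j}}{64},c\Big)\Big|\le64^{-j}\Lambda\sum_{a\in B\setminus A}|c_a|\le(j+1)128^{-j}D.\tag{6}$$

The polytope $K_I$ has at most $7d$ nonzero generators up to sign. If it has positive volume, triangulating its facets shows that it is covered by the cross-polytopes on independent sets of $d-1$ generators. There are at most $\binom{7d}{d-1}\le(7\mathrm e)^d$ such sets. If $\operatorname{rank}I\le d/8$, each contains $j\ge7d/8-1$ line functionals. Since $j+1\le d$, (6) proves (5).

*Step 3: a facet with many active arcs.* Return to the original grid and hubs. Each facet of $K_R$ has the form $\{\psi\in K_R\mid\psi(z)=1\}$ for some $z\in V_0$ satisfying

$$|\ell_a(z)|\le1\quad(a\in R),\qquad\|F(z)\|_\infty\le64.$$

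The convex hull of this facet and the origin lies in $K_{I(z)}$, where $I(z)=\{a\in R:|\ell_a(z)|=1\}$.

Suppose that $I(z)$ has rank at most $d/8$ for every facet. Enlarge each $I(z)$ to include all arcs of $R$ whose functionals lie in its span. The number of resulting sets $I$ is at most

$$\sum_{i\le d/8}\binom{3d}{i}\le(24\mathrm e)^{d/8},$$

and their polytopes $K_I$ cover $K_R$. Since $7\mathrm e\,(24\mathrm e)^{1/8}<33$ and $128^{7/8}>66$, (5) gives

$$D\le\operatorname{vol}K_R\le128\,d\,2^{-d}D<D,$$

a contradiction.

Hence $\operatorname{rank}I(z)>d/8$ for some such $z$. Each arc of $I(z)$ reaches an end of its interval at $y+z$ or at $y-z$. For one of the two signs, these arcs have rank greater than $d/16$. Choosing that sign reduces the face dimension by more than $d/16$. ∎

We can now prove the three theorems.

***Proof of Theorem 3.*** Scale so that $q=1$, and put $d=d(y)$. While the current dimension is at least 12, apply Lemma 4.

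Afterwards, choose a cycle of free arcs in the graph with merged hubs. Push flow around it, in a direction that does not decrease $c$, until an arc ceases to be free. This transfers at most one unit between two hubs. By (2) and averaging over their buses, each line flow changes by at most one. The dimension decreases, so at most 11 such steps reach a vertex.

If $d\le11$, the total change is at most $d\le1000\ln(1+d)$. Otherwise it is at most

$$64\Big(1+\frac{\ln(d/12)}{\ln(16/15)}\Big)+11\le1000\ln(1+d).$$

Only free arcs are ever changed. ∎

***Proof of Theorem 1.*** *Step 1: prices.* Let $(x,\gamma)$ be dual optimal for (3). Then $x\ge0$ and

$$x_i+x_j\ge v_{ij}-\gamma^\top f^{ij}\ \text{ on }\mathcal P,\qquad W(u)=\sum_{i\in\mathcal I_B\cup\mathcal I_S}x_i+\sum_eu_e|\gamma_e|.$$

Let $\mu$ be any matching in the smallest face of $\mathcal M$ containing $\mu^*$. By complementary slackness, $(\mu,x)$ is stable for the net values. Thus $v^\top\mu=\sum_ix_i+\gamma^\top f(\mu)$. Also, $\operatorname{sign}(\gamma_e)f_e(\mu^*)=u_e$ whenever $\gamma_e\ne0$. Definition 3 and (4) therefore hold if

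$$v^\top\mu\ge v^\top\mu^*,\qquad\|f(\mu)-f(\mu^*)\|_\infty\le\Delta.\tag{7}$$

*Step 2: the bound in $k$.* Form a trading network with buses as hubs and agents as inner vertices. Its *market arcs* are $n(j)\to j$ for sellers, $j\to i$ for admissible pairs, and $i\to n(i)$ for buyers. All intervals are $[0,1]$. This identifies $Y$ with $\mathcal M$ and $F$ with $f$. Let $y^*$ correspond to $\mu^*$.

We have $d(y^*)\le k$. Otherwise, a nonzero direction in $V(y^*)$ would preserve all congested flows, and $\mu^*$ would not be a vertex in (3). Theorem 3 now gives (7) with $\Delta=1000\ln(1+k)$.

*Step 3: reduction to $r$ cycles.* Fix a spanning tree $T$ of the grid. Extend $y^*$ to a circulation $(y^*,g^*)$ on the market arcs and $T$, with $g^*=0$ off $T$. Consider all circulations $(y,g)$ on these arcs whose coordinates lie between the floors and ceilings of those of $(y^*,g^*)$ and that satisfy

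$$(\mathrm{Id}-H\partial)(g-g^*)=0.\tag{8}$$

Choose a vertex $(y^1,g^1)$ of this polytope that maximizes welfare. By (8),

$$F(y^1)-F(y^*)=-(g^1-g^*),$$

so each line flow changes by at most one.

The map $\mathrm{Id}-H\partial$ takes values in the circulation space of the grid, so (8) has rank at most $r$. The graph $G$ of non-integer arcs of $(y^1,g^1)$ therefore has cycle rank at most $r$. It has no bridge, because a cut of a circulation cannot contain exactly one non-integer arc.

If $r=0$, then $y^1$ is integral and each line flow is the floor or ceiling of its previous value. Integer limits are respected, and congested flows are unchanged. This gives margin zero. From now on, let $r\ge1$.

*Step 4: averaging along the grid.* Orient each thread $B$ of the grid consistently. Put $\omega_e=\rho_e/\sum_{e'\in B}\rho_{e'}$ for $e\in B$, and $\omega_e=0$ on bridges. By Lemma 3, $\sum_e\omega_e\le3r$. Define

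$$Sg=\sum_B\Big(\sum_{e\in B}\omega_eg_e\Big)\mathbf 1_B.$$

On each thread, $\sum_{e\in B}\rho_e(g-Sg)_e=0$. Hence $g-Sg$ is a DC flow. Since $\|\partial\mathbf 1_B\|_1\le2$, we obtain

$$H\partial(g-Sg)=g-Sg,\qquad\|g-Sg\|_\infty\le2\|g\|_\infty,\qquad\|\partial Sg\|_1\le2\sum_e\omega_e|g_e|.\tag{9}$$

*Step 5: cutting the fractional graph.* Give each tree arc $e$ weight $\omega_e$ and each market arc weight zero. Traverse each of the at most $3r$ threads of $G$. If it visits a bus, cut it at its first and last such visits. Between these visits, cut after a tree arc whenever the weight accumulated since the last cut reaches one.

This produces at most $6r$ arc-disjoint *pieces*, each running from a bus to a bus and having weight at most two. They contain all tree arcs of $G$. The remaining portions of threads, called *stubs*, number at most $6r$ and have only agents as interior vertices. An agent on a piece has degree two in $G$, so it meets no stub.

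For a piece $P$ from bus $n$ to bus $n'$, let $m_P$ and $g_P$ be the market and tree parts of the unit flow along $P$. Set

$$b_P=\mathbf 1_n-\mathbf 1_{n'}-\partial Sg_P.$$

Since $\partial m_P+\partial g_P=\mathbf 1_n-\mathbf 1_{n'}$, (9) gives

$$\|b_P\|_1\le6,\qquad F(m_P)=Hb_P-(g_P-Sg_P).\tag{10}$$

By flow conservation, the arcs of $P$, signed in the direction of traversal, carry values with a common fractional part $\alpha_P\in(0,1)$. Adding $t_Pm_P$ to $y^1$, for either $t_P\in\{-\alpha_P,1-\alpha_P\}$, rounds all market arcs of $P$ to 0 or 1 and preserves conservation at agents.

*Step 6: the bound in $r$.* In the market network, keep the intervals $[0,1]$ on stubs and fix every other arc at its value in $y^1$. For each piece, write $b_P/3=\pi_P-\pi'_P$ with probability vectors $\pi_P,\pi'_P$. This is possible because $b_P/3$ is balanced and has $\ell_1$-norm at most two. Add two hubs with these vectors and an arc from the first to the second. Let this arc carry $3t_P$, where $t_P\in[-\alpha_P,1-\alpha_P]$.

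The point $(y^1,t=0)$ has face dimension at most $12r$, since there is at most one degree of freedom for each stub and each piece. Apply Theorem 3 with $q=3$, taking as objective the welfare of $y+\sum_Pt_Pm_P$.

At the resulting vertex $(\bar y,t)$, each $t_P$ is at an end of its interval. The stub arcs are integral as well. Indeed, each agent meets either no non-integer stub arc or at least two, so any such arcs would contain a cycle after the hubs are merged.

Thus $\hat y=\bar y+\sum_Pt_Pm_P$ represents a matching in the required face, with welfare at least that of $y^*$. By (10),

$$F(\hat y)-F(y^1)=\Big[F(\bar y-y^1)+\sum_Pt_PHb_P\Big]-(\mathrm{Id}-S)\sum_Pt_Pg_P.$$

Theorem 3 bounds the bracket by $3000\ln(1+12r)$ in the maximum norm. The last term has norm at most two, by (9) and the disjointness of the pieces. Including Step 3, we obtain (7) with

$$\Delta=3+3000\ln(1+12r)\le C\ln(1+r).$$

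Choosing the better of this rounding and the one in Step 2 completes the proof. ∎

***Proof of Theorem 2.*** Put $m=3^s$. By [18], there are three permutations of $\{1,\dots,m\}$ such that, for every $\chi\in\{-1,1\}^m$, some prefix $A$ of one of them satisfies $|\sum_{t\in A}\chi_t|\ge s/3$.

Attach three paths, called feeders, to a bus $o$. Each has $m$ further buses, labelled from its far end by one of the permutations. All feeder lines have reactance $\varepsilon$ and limit 1.

For each $t$, add buses $a_t$ and $b_t$. Join $b_t$ to the three feeder buses labelled $t$ by lines of reactance 1. Join $a_t$ to $b_t$ and to $o$ by lines of reactance $1/2$. These five lines have no limit. The grid has $5m+1$ buses and $8m$ lines, so $r=3m$. Only $3m$ lines have limits, so $k\le r$.

Place buyer $t$ at $a_t$. It has two admissible sellers of its own, one at $b_t$ and one at $o$, and both contracts have value 1.

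The injection $\mathbf 1_{b_t}+\mathbf 1_o-2\,\mathbf 1_{a_t}$ causes flow only on the two lines at $a_t$. The two contracts of buyer $t$ therefore have opposite feeder flows, equal to those of $\pm\frac12H(\mathbf 1_{b_t}-\mathbf 1_o)$. In any equilibrium, only feeder lines are priced, so the two charges are opposite. One contract thus has net value at least 1, and stability forces buyer $t$ to be matched. Let $\chi_t=1$ if it buys from $b_t$, and $\chi_t=-1$ otherwise.

Consider a unit transfer from $b_t$ to $o$. By (2), the potential of every feeder bus differs from that of $o$ by at most $m\varepsilon$. As $\varepsilon\to0$, the transfer therefore splits equally among the three feeder connections and the path through $a_t$. The flows through the other buses $b_{t'}$ tend to zero.

Consequently, the flow of the matching on the feeder line that cuts off a prefix $A$ tends, in absolute value, to $\frac18|\sum_{t\in A}\chi_t|$. Since there are finitely many sign vectors, we can fix $\varepsilon$ so that every error is less than one. Every equilibrium then has a feeder flow of magnitude at least $s/24-1$. Condition 2 of Definition 3 gives $\Delta\ge s/24-2$. ∎
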